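# A Cube-Root Law for Inverter VAR Control on Lightly Loaded Radial Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract**—Inverter Volt/VAR control that minimizes line loss plus voltage-dependent consumption has an exact convex relaxation if loads may be over-satisfied. We determine, up to a constant factor, the loading at which tractability is lost when they may not. We consider single-phase radial feeders with inverter limits and lower voltage limits, and with r/x ratios between ρ and a fixed constant. The cone relaxation can fail at loadings of order ρ. Nevertheless, up to a loading of cρ^{1/3}, a feasible problem has a single local minimum. A sequence of cone programs converges to it at a linear rate independent of the number of buses. The exponent is optimal: for every small fixed rational ρ, at a loading of Cρ^{1/3} there can be exponentially many local minima, and the problem is NP-hard.

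## I. INTRODUCTION

Lowering the voltage on a feeder lowers the power that its loads consume. Farivar, Clarke, Low and Chandy [1] built this effect, known as conservation voltage reduction, into inverter Volt/VAR control (VVC) by minimizing line loss plus a weighted sum of squared voltages. They proved that a second-order cone program (SOCP) solves the problem if every load may receive more than its demand, and they expected this allowance to be harmless. With their objective it need not be, because wasted power depresses the voltage and is rewarded for doing so. We ask how much of their conclusion survives when demands must be met exactly.

Exactness of the cone relaxation on trees has been studied at length [2], [3]. Gan et al. [4] dispense with over-satisfaction when upper voltage limits do not bind, under a condition on the network data, for costs that depend on real power injections. Dai [5] combines the two kinds of condition region by region. Zhou and Low [6] rule out spurious local optima under conditions that also make the relaxation exact. None of these guarantees applies once the relaxation fails. On the negative side, there are examples of harmful over-satisfaction [7] and of local optima [8]. Feasibility is also NP-hard on trees with fixed voltage magnitudes and angle limits [9]. These results do not locate a loading at which VVC becomes hard.

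In this paper, we locate that loading. Section II defines the problem and a loading index Δ, and shows that the relaxation can fail at Δ = 6ρ, where ρ bounds the r/x ratios from below. Section III proves that the problem remains free of spurious local minima, and solvable by a short sequence of SOCPs, up to Δ = cρ^{1/3}. Section IV constructs NP-hard instances with Δ ≤ Cρ^{1/3}. The positive result assumes that r/x is bounded above, and it omits upper voltage limits and the substation VAR limit. We do not optimize the constants.

## II. PROBLEM FORMULATION

### A. Power flow equations

The feeder is a tree rooted at the substation, bus 0. Line $k$ joins bus $k$ to its parent $\pi(k)$ and has impedance $z_k=r_k+ix_k$ with $x_k>0$. We write $m\succeq k$ if $m$ is in the subtree of $k$, and $n\sim j$ if $n$ and $j$ are adjacent. For a function $h$ on the buses, put
$$\nabla h_k=h_k-h_{\pi(k)},\qquad \hat h_k=\tfrac12(h_k+h_{\pi(k)}).$$

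Let $v_j$ and $\ell_k$ be squared voltage and current magnitudes, with $v_0=1$. Bus $j$ has a fixed net complex demand $s_j$, which includes capacitors and solar output, and an inverter injection $iq_j$ with $|q_j|\le\bar q_j$. We set $\bar q_j=0$ if there is no inverter.

Let $M_k$ be the average of the sending and receiving power flows on line $k$, and put $M_{\pi(k)k}=M_k=-M_{k\pi(k)}$. The DistFlow equations [10] become
$$\sum_{n\sim j}\big(M_{jn}+\tfrac12z_{jn}\ell_{jn}\big)=iq_j-s_j\quad(j\ne0),\tag{1}$$
$$\nabla v_k=-2\,\mathrm{Re}(z_k^*M_k),\tag{2}$$
$$\ell_k\hat v_k=|M_k|^2+\tfrac14|z_k|^2\ell_k^2.\tag{3}$$

### B. Consumption model and loading

As in the convex program of [1], voltage dependence of the loads enters through the objective. A real load $p_j^c$ with voltage exponent $n_j\in[0,2]$ contributes $\alpha_jv_j$, where $\alpha_j=n_jp_j^c/2\ge0$.

We assume
$$\rho\le r_k/x_k\le K,\qquad 0<\rho\le1\le K,\tag{4}$$
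and define the *loading* Δ by
$$D_k=\sum_{m\succeq k}(|s_m|+\bar q_m+\alpha_m),\qquad \Delta=\max_j\sum_{k\preceq j}x_kD_k.\tag{5}$$
We may assume $D_k>0$, since an empty subtree can be merged into its parent.

Throughout, $O(\cdot)$ and $\lesssim$ hide constants that depend only on $K$, and Δ is smaller than a constant depending on $K$. The usual contraction argument for the voltage phasors (compare [11]) then applies, since its Lipschitz constant is $O(\Delta)$. For each $q$ within the limits, (1)–(3) have exactly one solution with all $v_j\ge1/4$. It is analytic in $q$, and satisfies $v_j=1+O(\Delta)$, $|M_k|\lesssim D_k$ and $\ell_k\lesssim D_k^2$.

### C. VVC optimization problem

With this solution substituted, the problem is
$$\min_q\ F(q)=\sum_kr_k\ell_k+\sum_j\alpha_jv_j\quad\text{subject to}\quad |q_j|\le\bar q_j,\ \ v_j\ge\underline v_j.\tag{6}$$
Upper voltage limits and the substation VAR limit of [1] are omitted. An optimum of (6) that satisfies them remains optimal when they are imposed.

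Consider a single line with $z=\rho+i$, $s=4\rho$, $\alpha=2\rho$, no inverter and a slack voltage limit. Then $\Delta=6\rho$. Let ρ be small.

- If (3) is relaxed to an inequality, raising $\ell$ by a small $\epsilon$ changes the cost by $(r-\alpha|z|^2)\epsilon<0$.
- If over-satisfaction is allowed, an extra reactive demand $\epsilon$ changes the cost by about $-4\rho\epsilon$.

Both relaxations therefore give the wrong value at a loading of order ρ.

## III. BELOW THE THRESHOLD: INVERTER OPTIMIZATION

A *subtree sum* is a quantity $H_k$ obtained by summing fixed nonnegative numbers over $m\succeq k$. The same letter without a subscript denotes the sum over all lines. We suppress the line index inside sums. For a line function $a$ and a bus function $h$, define
$$\Omega_k(a,h)=\sum_{m\succeq k}x_m\big(|a_m|^2+D_m^2(h_m^2+h_{\pi(m)}^2)\big),\qquad T_j(a,h)=\sum_{k\preceq j}x_k\Omega_k(a,h).$$

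Dots denote derivatives at $q$ in a direction $d$. We abbreviate $\Omega(\dot M,\dot v)$ and $T_j(\dot M,\dot v)$ to $\Omega(d)$ and $T_j(d)$. Both are convex quadratic forms in $d$.

Our iteration replaces a feasible $q$ by $q+d$, where $d$ solves the SOCP
$$\min_d\ \dot F+C\,\Omega(d)\quad\text{subject to}\quad|q_j+d_j|\le\bar q_j,\ \ v_j+\dot v_j-C\,T_j(d)\ge\underline v_j.\tag{7}$$
This is an inner approximation in the style of [12], with quadratic terms adapted to the tree.

**Theorem 1:** *For each $K$ there are $c,C>0$ such that the following hold whenever (4) holds and $\Delta\le c\rho^{1/3}$.*

*(a) If (6) is feasible, then $q=\bar q$ is feasible.*

*(b) In that case (6) has exactly one local minimizer $q^\star$, and no other feasible point satisfies the KKT conditions.*

*(c) From any feasible start, iteration (7) remains feasible. Each step multiplies $F(q)-F(q^\star)$ by at most $1-c\rho$.*

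Thus $O(\rho^{-1}\log(1/\epsilon))$ power flow solutions and SOCPs reduce the initial error by a factor $\epsilon$. In the proof, Δ may be any sufficiently small upper bound on the loading.

### A. Estimates on a tree

Exchanging the order of summation shows that every subtree sum, including $D_k$, satisfies
$$\sum_{m\succeq k}x_mD_mH_m\le\Delta H_k.\tag{8}$$
Suppose $\omega_m\ge0$ and $\sum_{m\succeq n}\omega_m\le\chi D_n$ for all $n$. Cauchy–Schwarz and (8) give the first inequality below, and the second is its adjoint:
$$\sum_{n\succeq k}x_n\Big(\sum_{m\succeq n}\omega_mb_m\Big)^2\le\chi\Delta\sum_{\succeq k}\omega b^2,\qquad
\sum_{m\succeq k}\omega_m\Big(\sum_{k\preceq n\preceq m}x_nb_n\Big)^2\le\chi\Delta\sum_{\succeq k}xb^2.\tag{9}$$
We use these Hardy inequalities with $(\omega,\chi)=(\alpha,1)$ and $(xD^2,\Delta)$.

By (3), $\ell_k=\Phi_k(M_k,\hat v_k)$, where
$$\Phi_k(M,v)=\frac{2|M|^2}{v+\sqrt{v^2-|z_k|^2|M|^2}}.$$
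Its differential at the current solution is
$$d\Phi(a,b)=2\,\mathrm{Re}(M^*a)-|M|^2b+O\big(\Delta(D|a|+D^2|b|)\big).\tag{10}$$
If $(a,b)$ is the increment to another solution, the Taylor remainder is
$$B=|a-Mb|^2+O\big(\Delta(|a|^2+D^2b^2)\big).\tag{11}$$
Finally, put $\langle y\rangle_k=\frac12y_k+\sum_{m\succ k}y_m$. Summing (1) over a subtree gives
$$M_k=\sum_{m\succeq k}(s_m-iq_m)+\langle z\ell\rangle_k.\tag{12}$$

**Lemma 1:** *Let $H_k$ be a subtree sum. Suppose $|f_k|\lesssim H_k$, $\gamma_k\ge0$ and $\sum_{\succeq k}D\gamma\lesssim\Delta H_k$. Put $\sigma_j=\sum_{k\preceq j}(x_kH_k+\gamma_k)$. If $h_0=0$ and*
$$\zeta_k=-f_k+\langle z\lambda\rangle_k,\qquad\nabla h_k=-2\,\mathrm{Re}(z_k^*\zeta_k)+\gamma_k,\qquad\lambda_k=d\Phi_k(\zeta_k,\hat h_k),$$
*then*
$$h_j=\sum_{k\preceq j}\big(2\,\mathrm{Re}(z_k^*f_k)+\gamma_k\big)+O(\Delta\sigma_j),\qquad\sum r|\lambda|+\sum\alpha|h|\lesssim\Delta H.\tag{13}$$
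*If also $H_k\lesssim\Delta D_k$ and $\sigma_j\lesssim\Delta$, then $T_j(\zeta,h)\lesssim\Delta^2\sigma_j$ and $\Omega(\zeta,h)\lesssim\Delta^2H$.*

*Proof:* Put
$$J_k=\sum_{\succeq k}x|\lambda|,\qquad\tau_j=\sigma_j+\sum_{k\preceq j}x_kJ_k,\qquad W_k=H_k+J_k+D_k\tau_k.$$
Then $|\zeta_k|\lesssim H_k+J_k$, and $|h|\lesssim\tau_k$ at both ends of line $k$. Hence $|\lambda_k|\lesssim D_kW_k$. By (8),
$$\sum_{m\succeq k}x_mD_m^2\tau_m\le\Delta D_k\tau_k+\Delta\sum_{n\succ k}D_n\nabla\tau_n\lesssim\Delta W_k.$$
Therefore $J_k\lesssim\sum_{\succeq k}xDW\lesssim\Delta W_k$, which gives $J_k\lesssim\Delta(H_k+D_k\tau_k)$. Summing along a path yields $\tau_j-\sigma_j\lesssim\Delta\sigma_j+\Delta^2\tau_j$, so $\tau_j-\sigma_j\lesssim\Delta\sigma_j$. This proves the formula for $h_j$.

For lines leaving the substation, $W_k\lesssim H_k$, so $J\lesssim\Delta H$. Also $\sum\alpha|h|\lesssim\sum_kD_k(x_kH_k+\gamma_k)\lesssim\Delta H$.

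Under the additional hypotheses, $W_k\lesssim\Delta D_k$. Thus $\Omega_k(\zeta,h)\lesssim\sum_{\succeq k}xW^2\lesssim\Delta^2W_k$, and the last two bounds follow. ■

**Lemma 2:** *Each $v_j$ is nondecreasing in each $q_n$. If $q$ and $q+d$ are within the inverter limits, then*
$$|v_j(q+d)-v_j-\dot v_j|\lesssim T_j(d),\qquad|F(q+d)-F-\dot F|\lesssim\Omega(d).$$

*Proof:* For the derivative in $q_n$, apply Lemma 1 with $H_k=\mathbf 1_{k\preceq n}$, $f_k=iH_k$ and $\gamma=0$. It gives $\dot v_j=(2+O(\Delta))\sigma_j\ge0$.

Let $(a,u)$ be the increment of $(M,v)$ from $q$ to $q+d$. The difference $(\zeta,h)=(a-\dot M,u-\dot v)$ satisfies all hypotheses of Lemma 1, with $f=-\langle zB\rangle$, $H_k=\Omega_k(a,u)$ and $\gamma=0$. The two remainders are therefore $O(T_j(a,u))$ and $O(\Omega(a,u))$. Moreover,
$$T_j(a,u)\le2T_j(d)+2T_j(\zeta,h)\le 2T_j(d)+O(\Delta^2)\,T_j(a,u).$$
Hence $T_j(a,u)\lesssim T_j(d)$. The same argument applies to Ω. ■

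### B. Moving a mismatch to the inverters

The next lemma will carry errors in the reactive power balance along the feeder until inverters absorb them. Let $u$ be a bus function and let $g_{jn}=-g_{nj}$ be real. Put $U=\max(|u_j|,|u_n|)$ on the line $jn$. Call that line *regular* if $g_{jn}(u_j-u_n)>0$.

**Lemma 3:** *Suppose each line end carries a real number $b_{jn}$, which vanishes on irregular lines and satisfies $|b_{jn}|\le\beta|g|(\Delta|\nabla u|+xDU)$. Then there are $y_{jn}=-y_{nj}$ and $c_j$, with $|y|\lesssim\beta\Delta|g|$ and $|c_j|\lesssim\beta\Delta$, such that at every bus*
$$\Big|\sum_{n\sim j}(y_{jn}u_n+b_{jn}-c_ju_jg_{jn})\Big|\lesssim\beta\Delta\sum_{n\sim j,\ jn\ \mathrm{irregular}}|g||\nabla u|.$$

*Proof:* Call the end $j$ of line $jn$ an *inlet* if $u_jg_{jn}>0$. We assign a number $c_{jn}$ to each inlet. Let $c_j$ be the average of these numbers at $j$ with weights $|g_{jn}|$, or zero if $j$ has no inlet. At all other ends, put $c_{jn}=c_j$.

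All inlets at a bus have the same sign of $g$, so $\sum_nc_{jn}g_{jn}=c_j\sum_ng_{jn}$. It therefore suffices to arrange
$$y_{jn}u_n+b_{jn}=c_{jn}u_jg_{jn}\tag{14}$$
at both ends of each regular line, and up to $O(\beta\Delta|g||\nabla u|)$ on the other lines. If $g=0$, take $y=0$. Otherwise there are two cases.

*Case $u_ju_n\le0$.* Label the ends so that $|u_j|\le|u_n|$. If the line is irregular, it has no inlet. Take $y=0$; the error is acceptable because $U\le|\nabla u|$.

If the line is regular, then $n$ is an inlet, and either $u_j=0$ or $j$ is an inlet, to which we assign $c_{jn}=0$. Equation (14) at $j$ determines $y$, and (14) at $n$ then determines $c_{nj}$. Since $|b|\le3\beta\Delta|g||u_n|$, we get $|y|\le3\beta\Delta|g|$ and $|c_{nj}|\le6\beta\Delta$.

*Case $u_ju_n>0$.* Exactly one end, say $n$, is an inlet. Direct the line from $j$ to $n$. A tree has no directed cycle, so we may process these lines in an order in which $c_j$ is already known.

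If the line is irregular, put $y_{jn}=c_jg_{jn}$ and $c_{nj}=c_j$. The error at each end is $|c_j||g||\nabla u|$.

If it is regular, then $t=u_j/u_n\in(0,1)$. Solving (14) at both ends gives
$$y_{jn}=tc_jg_{jn}-\frac{b_{jn}}{u_n},\qquad c_{nj}=t^2c_j+\frac{tb_{jn}+b_{nj}}{u_ng_{nj}}.$$
Consequently,
$$|c_{nj}|\le t|c_j|+2\beta\Delta(1-t)+2\beta xD\le\max(|c_j|,6\beta\Delta)+2\beta xD.$$
Along any path in the tree, $\sum xD\le2\Delta$. Hence $|c_j|\le10\beta\Delta$ everywhere, and the bound on $y$ follows. ■

### C. A descent direction

**Lemma 4:** *There are $c,c_1>0$, depending only on $K$, with the following property. Suppose $\Delta\le c\rho^{1/3}$, and let $q,q'$ be within the inverter limits. Then there is a direction $d$ at $q$ such that*
$$d_j=(1+O(\Delta))(q'_j-q_j),\tag{15}$$
$$\dot v_j\ge(1+O(\Delta))(v'_j-v_j)+c_1\Delta^2T_j(d),\tag{16}$$
$$\dot F\le F(q')-F(q)-c_1\rho\,\Omega(d).\tag{17}$$

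The direction starts from linear interpolation of the voltage *magnitudes*, which would make the cost convex on an unloaded lossless feeder. Loads disturb the reactive balance by a relative amount $O(\Delta)$, and Lemma 3 removes this error. What remains has relative size $O(\Delta^2)$ and is covered by a small voltage margin. The price of voltage supplies the third factor of Δ.

*Proof:* Put $u=v'-v$, $L=\ell'-\ell$ and $a=M'-M=p+ig$. On each line put $A=|a|+DU$, with $U$ as above. Then
$$|a|\lesssim D,\qquad U\lesssim\Delta,\qquad|L|\lesssim DA,\qquad\nabla u=-2(rp+xg).$$
Let $\Lambda\ge1$ be a parameter with $\Lambda^3\Delta\le1$. Until it is fixed in Step 4, all implied constants are independent of Λ.

*Step 1: Preliminary bounds.* Define the subtree sums
$$E_k=\sum_{\succeq k}xg^2,\qquad R_k=\sum_{\succeq k}rg^2,\qquad G_k=\Lambda^2\Delta^2E_k+\sum_{\succeq k}xD^2U^2.$$
By (12), $p=\langle rL\rangle$. Also $r|L|\lesssim xD\big((r/x)|g|+|p|+DU\big)$. Applying the first inequality in (9) and absorbing the $p$ term gives
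$$\sum_{\succeq k}xp^2\lesssim\Delta^2(R_k+G_k).\tag{18}$$
For $m\succeq k$ we have $U_m\le|\hat u_k|+\sum_{k\preceq n\preceq m}|\nabla u_n|$. The second inequality in (9), together with (18), gives
$$G_k\lesssim\Lambda^2\Delta^2E_k+\Delta D_k\hat u_k^2,\qquad G\lesssim\Lambda^2\Delta^2E.\tag{19}$$
The bound on the total uses $u_0=0$.

We will collect errors on each line in
$$e=\Lambda^2\Delta^2xg^2+xD^2U^2+xp^2+r|g||p|.$$
By (18) and Cauchy–Schwarz, $\sum_{\succeq k}e\lesssim G_k+\Delta R_k$.

*Step 2: A trial derivative.* Let $y$ be antisymmetric with $|y|\lesssim\Lambda\Delta|g|$; it is chosen in Step 3. Define ψ by
$$\psi_0=0,\qquad\nabla\psi=-2xy-\Lambda\Delta xD\hat u.$$
Then $|\psi|\lesssim\Lambda\Delta^2$, $|\nabla\psi|\lesssim\Lambda\Delta xA$ and $\sum(\nabla\psi)^2/x\lesssim G$. Set $\varphi=\psi-u/2$ and
$$\tilde v=u(1-u/4+\psi),\qquad\tilde M=(1+\hat\varphi)a+iy\hat u,\qquad\tilde\ell=d\Phi(\tilde M,\hat{\tilde v}).$$
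The discrete product rule gives the exact identity
$$\nabla\tilde v=-2\,\mathrm{Re}(z^*\tilde M)-\gamma,\qquad\gamma=\Lambda\Delta xD\hat u^2.\tag{20}$$

*Step 3: Power balance.* At the end $j$ of line $jn$, define
$$\Xi_{jn}=\tilde M_{jn}+\tfrac12z\tilde\ell-(1+\varphi_j)\big(a_{jn}+\tfrac12zL\big).$$
Equivalently,
$$\Xi_{jn}=\tfrac12a_{jn}(\varphi_n-\varphi_j)+iy_{jn}\hat u+\tfrac12z\big(\tilde\ell-(1+\varphi_j)L\big).$$
A superscript 0 denotes the value obtained by setting both $y$ and ψ to zero. Since $L=d\Phi(a,\hat u)+B$, equations (10) and (11) give
$$\begin{aligned}\tilde\ell^0-(1-u_j/2)L&=d\Phi\big(\tfrac12(u_j-\hat u)a,\ \tfrac12u_j\hat u-\tfrac14\widehat{u^2}\big)-(1-u_j/2)B\\&=-g^2+O(\Delta g^2+|g|DU+p^2+D^2U^2).\end{aligned}$$
The first term of $\Xi^0_{jn}$ is $\frac12a_{jn}(rp_{jn}+xg_{jn})$. The terms $\pm xg^2/2$ therefore cancel in the imaginary part, leaving
$$|\mathrm{Im}\,\Xi^0_{jn}|\lesssim\Delta xg^2+xD|g|U+e.$$

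For the dependence on $y$ and ψ, we have
$$\begin{aligned}\tilde\ell-\tilde\ell^0-\psi_jL&=d\Phi\big((\hat\psi-\psi_j)a+iy\hat u,\ \tfrac12u_n(\psi_n-\psi_j)\big)-\psi_jB\\&=O(\Lambda\Delta^2A^2+\Lambda\Delta|g|DU).\end{aligned}\tag{21}$$
Multiplied by $x$, this is $O(e)$. Using $\hat u-xg_{jn}=u_n+rp_{jn}$, we obtain
$$\begin{aligned}\mathrm{Im}\,\Xi_{jn}&=\mathrm{Im}\,\Xi^0_{jn}+y_{jn}u_n+O(e),\\ \mathrm{Re}\,\Xi_{jn}&=-\tfrac12rg^2+O(\Delta rg^2+r|g|DU+x|g||p|+e).\end{aligned}\tag{22}$$

On every line, $x|g|\le\frac12|\nabla u|+r|p|$. On an irregular line, $x|g|\le r|p|$ and $|g||\nabla u|\le2r|g||p|$. We can therefore write
$$\mathrm{Im}\,\Xi^0_{jn}+(\Lambda\Delta r+\Lambda^3\Delta^2x)g^2=b_{jn}+O(e),$$
where $b$ satisfies the hypotheses of Lemma 3 with $\beta=O(\Lambda)$. The left side does not involve $y$. Take $y$ and $c_j$ from that lemma, and define
$$d_j=(1+\varphi_j+c_ju_j)(q'_j-q_j).$$
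This satisfies (15).

By (1), $\sum_ng_{jn}=q'_j-q_j-\frac12\sum_nxL$, and $c_ju_jxL=O(e)$. Consequently,
$$\sum_{n\sim j}\big(\tilde M_{jn}+\tfrac12z\tilde\ell\big)=id_j-\varrho_j,$$
where
$$\mathrm{Re}\,\varrho_j=-\sum_n\mathrm{Re}\,\Xi_{jn},\qquad\mathrm{Im}\,\varrho_j=\sum_n\big[(\Lambda\Delta r+\Lambda^3\Delta^2x)g^2+O(e)\big].$$

Put $f_k=\sum_{j\succeq k}\varrho_j$. Line $k$ contributes once to this sum, and each line below it contributes twice. By (18),
$$\sum_{\succeq k}(r|g|DU+x|g||p|)\lesssim\sqrt{G_k(R_k+G_k)}.$$
The positive term $R_k/2$ in $\mathrm{Re}\,f_k$ absorbs the errors involving $R_k$. Thus
$$\mathrm{Re}\,f_k\ge-O(G_k),\qquad\mathrm{Im}\,f_k\ge\Lambda\Delta R_k+\Lambda^3\Delta^2E_k-O(G_k+\Delta R_k),\tag{23}$$
and $|f_k|\lesssim H_k:=R_k+\Lambda G_k$.

*Step 4: Voltages.* By (12) and (20), Lemma 1 applies to
$$(\zeta,h,\lambda)=(\dot M-\tilde M,\ \dot v-\tilde v,\ \dot\ell-\tilde\ell).$$
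Insert (23) and (19) into (13). For some $C'$ independent of Λ,
$$h_j\ge\sum_{k\preceq j}x_k\Big[(2\Lambda-C')\Delta R_k+(2\Lambda^3-C'\Lambda^2)\Delta^2E_k+(\tfrac12\Lambda-C')\Delta D_k\hat u_k^2\Big].$$
Fix $\Lambda=2C'+2$, which depends only on $K$, and take $c\le\Lambda^{-3}$. Then
$$h_j\ge\Delta^2\sigma'_j,\qquad\sigma'_j:=\sum_{k\preceq j}x_k(E_k+\Delta D_k\hat u_k^2).$$

We have $|\tilde M|\lesssim|a|$ and $|\tilde v|\lesssim|u|$. By (18) and (19), $T_j(\tilde M,\tilde v)\lesssim\sigma'_j$ and $\sigma_j\lesssim\sigma'_j$. The last part of Lemma 1 applies, since $H_k\lesssim\Delta D_k$ and $\sigma_j\lesssim\Delta^2$. It gives
$$T_j(d)\lesssim\sigma'_j,\qquad\Omega(d)\lesssim E.$$
As $\dot v=\tilde v+h$, this proves (16).

*Step 5: Cost.* By (9),
$$\sum\alpha(\tilde v-u)=\sum\alpha(u\psi-u^2/4)\le\sum\alpha\psi^2\lesssim\Delta G.$$
For the loss, use (10), (11) and $\widehat{u^2}=\hat u^2+(\nabla u)^2/4$ to get
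$$\tilde\ell^0-L=-|a|^2+\hat u\,\mathrm{Re}(M^*a)-\tfrac34|M|^2\hat u^2+O(\Delta A^2)\le-\tfrac23|a|^2+O(\Delta A^2).$$
By (21), $|\tilde\ell-\tilde\ell^0|\lesssim\Delta A^2+D^2\psi_j^2/\Delta$. By (9), $\sum xD^2\psi^2\lesssim\Delta^2G$. Finally, (13) bounds the contribution of $(h,\lambda)$ by $O(\Delta(R+G))$. Adding these estimates and using (19),
$$\dot F-\big(F(q')-F(q)\big)\le-\tfrac12R+O(\Delta G)\le\big(-\tfrac12\rho+O(\Delta^3)\big)E.$$
For small $c$, the right side is at most $-\rho E/4$. Since $\Omega(d)\lesssim E$, this proves (17). ■

### D. Proof of Theorem 1

Part (a) follows from the monotonicity in Lemma 2. Choose $C$ in (7) at least as large as the constants in that lemma. Then every feasible point of (7) gives a feasible point of (6), and the objective of (7) bounds the change in $F$ from above.

Use the upper bound $\Delta=c\rho^{1/3}$, so that $\rho\lesssim\Delta^2$. Let $q^\star$ be a global minimizer and let $q\ne q^\star$ be feasible. Take $d$ from Lemma 4 with $q'=q^\star$. By (15)–(17), there is $c_2>0$, depending only on $K$, such that for $0\le t\le c_2\rho$ the vector $td$ is feasible for (7), with objective at most $t(F(q^\star)-F(q))$. This proves (c), after decreasing the constant in the statement if necessary.

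We also have $\Omega(d)>0$. Indeed, $\dot M=0$ would force $\dot v=0$, $\dot\ell=0$ and $d=0$. Hence $\dot F<0$ by (17), so $d$ is a feasible direction of strict descent. Thus $q$ is neither a local minimizer nor a KKT point, which proves (b). ■

## IV. ABOVE THE THRESHOLD: HARD FEEDERS

We now show that the exponent in Theorem 1 cannot be improved, even when all lines have the same r/x ratio.

**Theorem 2:** *There is $\rho_0>0$ such that the following holds for each fixed rational $\rho\in(0,\rho_0]$. Consider feeders with $r_k=\rho x_k$ on every line, a common lower voltage limit, and $\Delta\le270\rho^{1/3}$.*

*(a) For every $n$, there is such a feeder with $5n+1$ buses on which (6) has $2^n$ strict local minimizers, only one of which is global.*

*(b) On feasible feeders of this class, it is NP-hard to compute the optimal value of (6) within an additive error $\epsilon$ given in binary.*

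The reduction uses a star of scaled blocks, as in [9]. The source of nonconvexity within each block is different.

### A. A five-bus block

Choose a rational $\delta\in[8\rho^{1/3},9\rho^{1/3}]$ and put $t=\delta/16$. The block is the path in Table I, fed from a head bus. The parameter $\theta=O(\delta)$ is chosen later. The two real loads thus have voltage exponents $1+\theta$ and $1$.

TABLE I. DATA OF THE BLOCK.

| Bus $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $x_k$ | $t$ | $\frac12-t$ | $\frac12$ | $1$ | $t$ |
| $s_k$ | $2\delta$ | $i\delta$ | $-\frac32i\delta$ | $2i\delta$ | $2\delta-i\delta$ |
| $\alpha_k$ | $(1+\theta)\delta$ | 0 | 0 | 0 | $\delta$ |
| Inverter | no | no | yes | no | yes |

Write $V_k=\sqrt{v_k}$. Let $w$ be the voltage magnitude at the head, and put $\xi=V_3$ and $\eta=V_4$. At $t=\delta=\rho=0$, the linearized equations are $\xi=w+q_3+q_5$ and $\eta=\xi+q_5$. The state of the block is therefore analytic in $(w,\xi,\eta)$ and the parameters, near the flat solution. So are $(V_1-w)/t$ and $(V_5-\eta)/t$.

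If resistances and real loads are removed, the voltage phasors are real, and Kirchhoff's laws give
$$V_1=w+2t(V_2-w),\qquad4V_2-2w-2\xi=-\delta/V_2,\qquad V_5=\eta+t(\eta-\xi+2\delta/\eta).$$
On lossless lines, real flows affect the voltages only through their squares. Since $\rho=O(\delta^3)$, the actual block satisfies
$$V_1=w+t\Big(\xi-w-\frac{\delta}{w+\xi}+O(\delta^2)\Big),\qquad V_5=\eta+t\Big(\eta-\xi+\frac{2\delta}\eta+O(\delta^2)\Big).$$
Its cost is
$$f=\alpha_1V_1^2+\alpha_5V_5^2+\rho\big((\xi-w)^2+(\xi-\eta)^2+O(\delta)\big).$$
By analyticity, these error bounds also hold for derivatives in $(w,\xi,\eta)$. For $w,\xi,\eta=1+O(\delta)$, differentiation gives
$$f_\eta=2\delta+O(\delta^2),\qquad f_\xi=2\delta t(\theta+O(\delta)),\qquad f_{w\xi}=2\delta t+O(\delta^3),\tag{24}$$
$$f_{\xi\xi}=4\delta t^2-\tfrac12\delta^2t+4\rho+O(\delta^4)\le-\frac{\delta^3}{128}+O(\delta^4)<0.\tag{25}$$
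Fix $C_1$ so large that $f_\xi$ has opposite signs at $\theta=\pm C_1\delta$, and restrict θ to $[-C_1\delta,C_1\delta]$. The power $S=P+iQ$ drawn by the block satisfies $Q_\xi=-1+O(\delta)$ and $P_\xi=O(\rho)$.

At $w=1$ and $q_3=q_5=0$,
$$(V_1,V_2,V_3,V_4)=(1,\ 1-\delta/4,\ 1,\ 1-\delta)+O(\delta^2),\qquad V_5-V_4=t(\delta+O(\delta^2)).$$
Bus 4 thus has the strictly lowest voltage. Work in a small box around this point in the coordinates $(w,\eta,q_5)$. Choose a rational $\bar q_3>0$ so small that all solutions with $|q_3|,|q_5|\le\bar q_3$ and $w$ near 1 lie inside the box.

Next choose a much smaller rational $\bar q_5>0$, and a rational limit $\underline v$ sufficiently close to the base value of $v_4$. Then only bus 4 can reach the limit. Moreover, for $w$ near 1, the conditions $\eta^2=\underline v$ and $|q_5|\le\bar q_5$ imply $|q_3|<\bar q_3$.

The values of η and $q_5$ determine ξ independently of $w$, and ξ is strictly monotone in $q_5$. On the face $\eta^2=\underline v$, the feasible set is therefore a fixed interval $\xi\in[\xi_-,\xi_+]$. By (24), lowering η at fixed $q_5$ strictly lowers the cost. By (25), the cost is strictly concave on the face.

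### B. Proof of Theorem 2

For (a), take $w=1$. Choose θ so that $f$ has an interior maximum on $[\xi_-,\xi_+]$, and perturb it slightly so that the two endpoint values differ. Both endpoints are then strict local minimizers. Attach $n$ copies of the block directly to the substation. They do not interact, so there are $2^n$ strict local minimizers, and only one is global.

For (b), we reduce from PARTITION. Given positive integers $b_1,\dots,b_n$ with sum $Z$, put $\kappa_m=b_m/Z$. Form block $m$ by dividing the impedances in Table I by $\kappa_m$, and multiplying its demands, weights and inverter limits by $\kappa_m$. This preserves voltages and multiplies power flows and cost by $\kappa_m$.

Attach all blocks to a hub, and join the hub to the substation by a line of impedance $x_0(\rho+i)$. The rational number $x_0>0$ will be small and depend only on ρ. An unscaled block has $D_1\le12\delta$ and total reactance $2+t$. Hence $\Delta\le30\delta\le270\rho^{1/3}$, both here and in (a).

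If $P+iQ=\sum_m\kappa_mS(w,\xi_m,\eta_m)$ is the power delivered to the hub, then
$$w=1-x_0(Q+\rho P)+O(x_0^2),\qquad F=\sum_m\kappa_mf(w,\xi_m,\eta_m)+\rho x_0(P^2+Q^2)+O(x_0^2).\tag{26}$$
The remainders are analytic in $(x_0,P,Q)$. Implicit differentiation shows that the first and second derivatives of $w$ in the coordinates of block $m$ are $O(x_0\kappa_m)$. The corresponding derivatives of $F$ equal $\kappa_m$ times those of $f$, up to $O(x_0\kappa_m)$. These bounds are uniform in $n$ and in the $\kappa_m$.

For small $x_0$, lowering each $\eta_m$ to its limit at fixed $q_5$ therefore lowers $F$ and ends at a feasible point. On that face, $F$ is strictly concave in each $\xi_m$. Every optimum thus has $\xi_m\in\{\xi_-,\xi_+\}$ for all $m$.

At such a point, the hub equations and the cost depend only on
$$\tau=\sum_{m:\ \xi_m=\xi_+}\kappa_m.$$
Write the cost as $\Gamma(\tau)$. The same equations define Γ on all of $[0,1]$, independently of the PARTITION instance. Let $[\,\cdot\,]_\tau$ denote the average of the values at $\xi_+$ and $\xi_-$, taken at $w=1$ with weights τ and $1-\tau$. By (26),
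$$\Gamma(\tau)=[f]_\tau+x_0\Big(\rho\,\big|[S]_\tau\big|^2-[Q+\rho P]_\tau\,[f_w]_\tau\Big)+O(x_0^2),$$
with the error controlled in $C^2$. Equation (24) gives
$$\Gamma''(\tau)=2x_0(\xi_+-\xi_-)^2\big(2\delta t+O(\delta^3)\big)+O(x_0^2).$$

Fix $x_0$ so small that $\Gamma''\ge2\nu$ for some rational $\nu>0$ and all allowed θ, and that $\Gamma'(1/2)$ has opposite signs at $\theta=\pm C_1\delta$. As $\Gamma'(1/2)$ is affine in θ, it has a unique zero $\theta^\star$. Take $\theta=\theta^\star$.

- If an equal partition exists, the optimal value is $\Gamma(1/2)$.
- Otherwise $|\tau-1/2|\ge1/(2Z)$ for every subset, and the optimal value is at least $\Gamma(1/2)+\nu/(4Z^2)$.

Finally, $\theta^\star$ and $\Gamma(1/2)$ are algebraic numbers that depend only on the fixed ρ. They can be approximated to $O(\log Z)$ bits in polynomial time. Rounding θ leaves the feasible set unchanged and alters $F$ by at most a constant times the rounding error. This gives a rational instance of polynomial size whose optimal value, to accuracy $\nu/(32Z^2)$, decides PARTITION. ■

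In these feeders all voltages are at most $1+O(\delta)$, and the substation reactive flow is $O(\delta)$ per unscaled block. Theorem 2 therefore also holds with upper voltage limits and a substation VAR limit that never bind.

## V. CONCLUSION

We studied the loss and consumption objective of [1] without load over-satisfaction, on radial feeders with lower voltage limits and bounded r/x ratios. Its cone relaxation can fail at a loading of order ρ, yet the problem has a unique local minimum, and can be solved at a linear rate, up to a loading of order ρ^{1/3}. A constant factor beyond that, it has spurious local minima and is NP-hard. The best constants, strong NP-hardness, and the effect of binding upper voltage limits are not settled here.

## REFERENCES

[1] M. Farivar, C. R. Clarke, S. H. Low and K. M. Chandy, "Inverter VAR control for distribution systems with renewables," *Proc. IEEE SmartGridComm*, pp. 457–462, 2011.

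[2] M. Farivar and S. H. Low, "Branch flow model: Relaxations and convexification," arXiv:1204.4865.

[3] S. H. Low, "Convex relaxation of optimal power flow, Part II: Exactness," *IEEE Trans. Control of Network Systems*, vol. 1, no. 2, 2014.

[4] L. Gan, N. Li, U. Topcu and S. H. Low, "Exact convex relaxation of optimal power flow in radial networks," arXiv:1311.7170.

[5] X. Dai, "DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition," arXiv:2610.41220, 2026.

[6] F. Zhou and S. H. Low, "Conditions for exact convex relaxation and no spurious local optima," arXiv:2102.11946.

[7] R. Louca, P. Seiler and E. Bitar, "Nondegeneracy and inexactness of semidefinite relaxations of optimal power flow," arXiv:1411.4663.

[8] W. Bukhsh, A. Grothey, K. McKinnon and P. Trodden, "Local solutions of the optimal power flow problem," *IEEE Trans. Power Systems*, vol. 28, no. 4, pp. 4780–4788, 2013.

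[9] K. Lehmann, A. Grastien and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," arXiv:1410.8253.

[10] M. E. Baran and F. F. Wu, "Optimal sizing of capacitors placed on a radial distribution system," *IEEE Trans. Power Delivery*, vol. 4, no. 1, 1989.

[11] S. Bolognani and S. Zampieri, "On the existence and linear approximation of the power flow solution in power distribution networks," *IEEE Trans. Power Systems*, vol. 31, no. 1, 2016.

[12] A. Auslender, R. Shefi and M. Teboulle, "A moving balls approximation method for a class of smooth constrained minimization problems," *SIAM J. Optimization*, vol. 20, no. 6, 2010.
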